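\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\Vref}{V_{\mathrm{ref}}}

\begin{document}

\title{The Exact Privacy Limit of Secondary Control for Quasi-Static DC Microgrids With Current Loads Under Unbounded False Data Injection Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary that owns a converter in a DC microgrid (MG) observes the grid as well as the messages. This paper determines exactly what it must learn. The setting is a known resistive network with private constant load currents, exact measurements, unsaturated inputs and no shared keys. The adversary reads every message, owns any nonempty set of converters, taps any bus voltages, and injects locally bounded false data of arbitrary growth into every control input. Its position splits the buses into explicitly computable cells. Every protocol that always achieves voltage regulation and proportional load sharing reveals the sum of the final voltages in each cell, besides the adversary's own loads and its initial and final readings. One protocol, designed without knowing the adversary, reveals nothing else, up to an arbitrarily small statistical distance on bounded data. It converges exponentially whenever all converters follow it. Its masks come from small random voltage probes and cancel exactly under attack by network reciprocity. A lone insider without further taps learns only its own load and readings, even on a radial feeder. Under additional hypotheses, the control result extends to voltage-dependent loads, and private summation extends to noisy samples and inductive lines.
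\end{abstract}

\begin{IEEEkeywords}
Attack-resilient control, DC microgrid, FDI attack, information-theoretic privacy, reciprocity.
\end{IEEEkeywords}

\section{INTRODUCTION}

The secondary controller of a DC microgrid (MG) restores the average voltage and divides the load among the converters according to their ratings. The data exchanged for this purpose disclose the operating state, and the control channels are open to false data injection (FDI). Zhang, Rajabinezhad, Wang, Zhao and Zuo \cite{zhang} posed the problem of meeting both threats at once. They combined exponential adaptive gains with output masks, aiming at uniformly ultimately bounded (UUB) errors and hidden initial states under exponentially unbounded FDI (EU-FDI) attacks.

Behind this problem lies the question of how much privacy is possible at all. An insider, meaning a converter owned by the adversary, measures a voltage and a current that depend on the other loads. No mask on the messages closes this channel. The same coupling also gives the honest converters correlated measurements that the adversary sees only in part. An exact answer has to account for both effects.

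Existing private consensus methods work on the communication layer. The masks in \cite{altafini} prevent exact reconstruction when no neighborhood contains another. Vanishing noise \cite{mo} and state decomposition \cite{wang} also need some interactions to be hidden, and the latter has been applied to DC MGs \cite{yuan}. The reference masks in \cite{maithripala} prevent unique identification of trajectories. Differential privacy tolerates an eavesdropper on all links but excludes exact averaging \cite{nozari}, while encryption \cite{ruan} assumes a computationally bounded adversary. The closest result is that of Gupta, Katz and Chopra \cite{gupta}. Their exact averaging protocol is information-theoretically private if the links are private and the insiders do not form a vertex cut.

Several ideas used below come from elsewhere. Zero-sum masks go back to Chaum \cite{chaum}. Signaling by voltage perturbations is known as power talk and has been used for authentication \cite{powertalk}. Superposed signals hide data from an untrusted wireless relay in \cite{he}. Keys are distilled from correlated observations in \cite{maurer}, and against a fixed, known set of compromised terminals in \cite{csiszar}. We also use funnel control \cite{funnel} and the cut-and-paste argument of two-party computation \cite{kushilevitz}. These works do not determine the leakage of a control task, whose result appears on the network that the adversary measures.

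This paper determines that leakage for the converter model of \cite{zhang}, coupled through a known resistive network. Links are public but authentic. Measurements are exact unless stated otherwise. The contributions are as follows.
\begin{itemize}
\item[1)] For constant current loads and every adversary with at least one insider, we identify the information that all exact secondary controllers reveal. A single keyless protocol reveals essentially nothing more, even to insiders who deviate from it. When it is followed, it rejects FDI attacks of arbitrary growth (Theorem~\ref{thm:main}). The same masks give exact private average consensus (Corollary~\ref{cor:avg}).
\item[2)] For insiders who measure only their own terminals, a rank identity decides whether more than their readings is revealed. One insider never suffices. On a $\kappa$-connected electrical network with generic conductances, no minority of at most $\kappa$ insiders suffices, and separating two groups of at least $\kappa$ buses each takes $2\kappa$ insiders (Theorem~\ref{thm:cells}). The vertex-cut condition is therefore not a barrier in an MG.
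\item[3)] Voltage-dependent loads are covered when the insiders are a minority, follow the protocol and do not separate the honest converters (Theorem~\ref{thm:loads}). For generic conductances and insiders who follow the protocol, exact private summation survives line inductance and sufficiently small sampling noise (Theorem~\ref{thm:noise}).
\end{itemize}

Section~\ref{sec:model} gives the model. Section~\ref{sec:control} contains the problem, the controller and the main results. Section~\ref{sec:validation} treats examples and nonideal hardware, and Section~\ref{sec:conclusion} concludes.

\noindent\textit{Notations:}
The buses form the set $\cN=\{1,\dots,N\}$, $N\ge2$. For $A,B\subseteq\cN$, $v_A$ is a subvector, $Y_{A,B}$ a submatrix and $A^c=\cN\setminus A$. The indicator vector of $A$ is $\one_A$, with $\one=\one_{\cN}$, $\mathbf e_i=\one_{\{i\}}$ and $P_A=\operatorname{diag}(\one_A)$. The \emph{distance} between two random objects is the total variation distance between their laws. Translating a uniform law on a cube of side $L$ by $v$ moves it a distance of at most $\|v\|_1/L$.

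\section{Cooperative Secondary Control Model}
\label{sec:model}

As in \cite{zhang}, converter $i$ obeys the differentiated droop relation
\begin{equation}\label{eq:plant}
\dot V_i+R_i\dot I_i=u_i+\delta_i ,
\end{equation}
where $R_i>0$ is the virtual impedance, $u_i$ is the secondary input and $\delta_i$ is the attack. The output currents satisfy
\begin{equation}\label{eq:net}
I=YV+\ell ,
\end{equation}
where $\ell\in\mathbb R^N$ is the constant vector of load currents.

\begin{assumption}\label{ass}
$Y$ is the Laplacian of a connected graph with line conductances $g_{ij}=g_{ji}>0$, plus a nonnegative diagonal matrix of shunts. The communication graph is bidirectional and connected. $Y$ and all $R_i$ are public.
\end{assumption}

Assumption~\ref{ass} is in force throughout. The private data form the \emph{configuration} $(V(0),\ell)\in\mathbb R^{2N}$. Put $w_i=1/R_i$. Proportional load sharing and voltage regulation mean that $V(t)\to V^*$, where for some scalar $\sigma$
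\begin{equation}\label{eq:target}
YV^*+\ell=\sigma w,\qquad \one\tr V^*=N\Vref .
\end{equation}

\begin{lemma}\label{lem:eq}
The linear system \eqref{eq:target} in $(V^*,\sigma)$ is nonsingular.
\end{lemma}
\begin{proof}
Let $Yv=\sigma w$ and $\one\tr v=0$, with $v\neq0$. At a largest entry, which is positive, $(Yv)_i\ge0$. At a smallest entry, which is negative, $(Yv)_j\le0$. Hence $\sigma=0$ and $v\tr Yv=0$. Then $v$ is constant, a contradiction. So $v=0$ and $\sigma=0$.
\end{proof}

\section{Attack-Resilient Control With Minimal Leakage}
\label{sec:control}

We first describe the adversary and the partition of the buses that it induces. We then build the controller and prove that its leakage cannot be reduced.

\subsection{Problem Formulation}

\begin{definition}[Protocol]
A protocol gives each converter a causal rule for its input and its outgoing messages. The rule may use the converter's own data, its own signals $V_i,I_i$, its incoming messages and its private random numbers, called coins. Coins are independent across converters. A run is a collection of trajectories and messages that satisfies these rules together with \eqref{eq:plant} and \eqref{eq:net}.
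\end{definition}

\begin{definition}[Adversary]
An adversary of type $(S,T)$, with $S\subseteq T\subseteq\cN$, knows the protocol and has unlimited computing power. Its \emph{readings} are $(V_T,I_S)$. Its \emph{view} consists of the readings and all messages for all $t\ge0$, its own coins, and the data and coins of the insiders $S$. It chooses every $\delta_i$ causally from its view, subject only to $\delta_i$ being measurable and locally bounded. It cannot alter a message in transit.

The insiders are \emph{curious} if they follow the protocol, and \emph{malicious} if the adversary sets their voltages and outgoing messages. The honest set is $H=S^c$. We consider strategies that produce a unique run, measurable in the coins.
\end{definition}

\begin{remark}
These attacks include the EU-FDI attacks $|\delta_i|\le e^{\kappa_it}$ of \cite{zhang} for all rates $\kappa_i$. The adversary writes to the control channel of an honest converter but does not read it. An insider that meters its lines separately is modeled by putting its neighbors in $T$.
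\end{remark}

The voltage changes that leave the readings unchanged form the space
\begin{equation}
\cW=\{v\in\mathbb R^N:\ v_T=0,\ (Yv)_S=0\}.
\end{equation}

\begin{definition}[Cells]
A set $A\subseteq\cN$ is \emph{exposed} if $YP_Av=P_AYv$ for all $v\in\cW$. The minimal nonempty exposed sets are the \emph{cells}. The space of vectors with zero sum on every cell is denoted by $\cZ$.
\end{definition}

Equivalently, $A$ is exposed when $Y_{A^c,A}v_A$ and $Y_{A,A^c}v_{A^c}$ vanish on $\cW$. The adversary can then compute every current that either side drives into the other. Each insider is a cell by itself.

The masks will be built from the bilinear map
\begin{equation}\label{eq:omega}
\omega(a,v)_i=a_i(Yv)_i-v_i(Ya)_i .
\end{equation}
Symmetry of $Y$ gives $\one\tr\omega(a,v)=0$, the reciprocity form of Tellegen's theorem \cite{tellegen}. The next lemma is the reason why the two halves of the main theorem match.

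\begin{lemma}\label{lem:span}
The cells partition $\cN$, the exposed sets are the unions of cells, and
\[
\operatorname{span}\{\omega(a,v):a\in\mathbb R^N,\ v\in\cW\}=\cZ .
\]
\end{lemma}
\begin{proof}
For $\lambda\in\mathbb R^N$ put $D_\lambda=\operatorname{diag}(\lambda)$. Then
\[
\lambda\tr\omega(a,v)=a\tr(D_\lambda Y-YD_\lambda)v .
\]
The orthogonal complement of the span is therefore
\[
\mathcal C=\{\lambda:\ YD_\lambda v=D_\lambda Yv\ \text{ for all }v\in\cW\}.
\]
Let $\lambda\in\mathcal C$ and $v\in\cW$. Then $(D_\lambda v)_T=0$ and $(YD_\lambda v)_S=(D_\lambda Yv)_S=0$, so $D_\lambda v\in\cW$. For $\lambda'\in\mathcal C$ it follows that
\[
YD_{\lambda'}D_\lambda v=D_{\lambda'}YD_\lambda v=D_{\lambda'}D_\lambda Yv .
\]
Thus $\mathcal C$ is closed under entrywise products, and it contains $\one$.

The exposed sets are those whose indicators lie in $\mathcal C$. They are therefore closed under intersections and complements, which proves the first two claims. The indicator of a level set of $\lambda\in\mathcal C$ is a polynomial in $\lambda$, so each level set is exposed. Hence $\mathcal C$ is spanned by the indicators of the cells, and $\mathcal C^\perp=\cZ$.
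\end{proof}

The cells can be computed from the linear equations that define $\mathcal C$. To each configuration we attach the vector
\begin{equation}\label{eq:leak}
\Lambda=\big(\ell_S,\,V_T(0),\,I_S(0),\,V_T^*,\,\sigma,\,(\one_A\tr V^*)_{A\text{ a cell}}\big).
\end{equation}
If $S\neq\emptyset$, its first five entries amount to the insiders' loads and the initial and final readings, since $\sigma=R_iI_i^*$ for every $i$.

\noindent\textbf{Problem} (Attack-Resilient Control With Minimal Leakage)\textbf{.}
\textit{Find the information about the configuration that every protocol achieving \eqref{eq:target} discloses to an adversary of type $(S,T)$. Design one protocol, independent of $(S,T)$, that achieves \eqref{eq:target} under attack and discloses no more.}

\subsection{Controller Design}

The parameters are a tracking tolerance $\varepsilon>0$, a probe amplitude $\alpha>0$, a number $M\ge1$ of public patterns and a mask gain $K>0$. The gain $K$ is used only in computations and messages.

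\subsubsection{Attack rejection}
Converter $i$ tracks a smooth reference $r_i$ with $r_i(0)=V_i(0)$. With $z_i=V_i-r_i$, it applies the funnel law
\begin{equation}\label{eq:funnel}
u_i=R_i\dot I_i+\dot r_i-\frac{z_i}{\varepsilon e^{-t}-|z_i|}.
\end{equation}
The input is integrated into the droop set point, so the first term is realized by adding $R_iI_i$ to that set point.

\begin{lemma}\label{lem:funnel}
Under \eqref{eq:funnel}, $z_i$ exists on $[0,\infty)$, is determined by $\delta_i$ alone, and satisfies $|z_i(t)|<\varepsilon e^{-t}$.
\end{lemma}
\begin{proof}
One has $\dot z_i=-z_i/(\varepsilon e^{-t}-|z_i|)+\delta_i$ and $z_i(0)=0$. This equation has a unique maximal solution with positive margin $d=\varepsilon e^{-t}-|z_i|$. Fix $t_1$, let $|\delta_i|\le\bar\delta$ on $[0,t_1]$, and put $\varepsilon_1=\varepsilon e^{-t_1}$. Where $d\le\varepsilon_1/2$ on this interval, $|z_i|\ge\varepsilon_1/2$, and almost everywhere
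\[
\dot d\ge-\varepsilon-\bar\delta+\varepsilon_1/(2d).
\]
The right side is positive for small $d$. So $d$ stays bounded away from zero, and the solution continues past $t_1$.
\end{proof}

\subsubsection{Public patterns}
The number of patterns needed depends on the size of the adversary and not on $N$.

\begin{lemma}\label{lem:patterns}
For almost every choice of $a^1,\dots,a^M\in\mathbb R^N$ there is $\Gamma<\infty$ with the following property. For every type with $|T|\le M$ and every $d\in\cZ$, there are $v^1,\dots,v^M\in\cW$ such that
\begin{equation}\label{eq:lift}
\sum_{k=1}^M\omega(a^k,v^k)=d,\qquad\sum_{k=1}^M\|v^k\|_1\le\Gamma\|d\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
Fix a type. The linear map $\cW^M\to\cZ$ in \eqref{eq:lift} is onto exactly when one of its minors of order $\dim\cZ$ is nonzero. These minors are polynomials in the patterns, so it suffices to find one good choice.

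Take $a^1=\one$. Then $v\mapsto\omega(\one,v)$ is the line Laplacian, whose kernel consists of the constant vectors. If $T=\emptyset$, its image is $\one^\perp\supseteq\cZ$. If $S=\cN$, then $\cZ=0$. In the remaining cases the map is injective on $\cW$, so
\[
\dim\omega(\one,\cW)\ge N-|S|-|T| .
\]
There are at least $|S|+1$ cells, so $\dim\cZ\le N-|S|-1$. At most $|T|-1$ dimensions are missing. By Lemma~\ref{lem:span}, each further pattern can be chosen to supply at least one.

There are finitely many types, so almost every choice is good for all of them. Take for $\Gamma$ the largest norm of chosen right inverses.
\end{proof}

Such patterns are fixed from now on. The choice $M=N$, $a^k=\mathbf e_k$ covers every adversary by Lemma~\ref{lem:span}.

\subsubsection{Probes and output masks}
Let $\beta:\mathbb R\to[0,1]$ be smooth and supported in $(0,1)$, with $\beta(1/2)=1$. Converter $i$ draws $n_i^0,\dots,n_i^M$ independently and uniformly from $[-\alpha,\alpha]$. For $t\le M+2$ it uses
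\begin{equation}\label{eq:probe}
r_i(t)=V_i(0)+\sum_{k=0}^Mn_i^k\beta(t-k).
\end{equation}
It records the increments that actually occur,
\[
b_i^k=V_i(k+\tfrac12)-V_i(0),\qquad c_i^k=I_i(k+\tfrac12)-I_i(0),
\]
and computes
\begin{align}
m_i&=\sum_{k=1}^M\big(a_i^kc_i^k-b_i^k(Ya^k)_i\big),\label{eq:mask}\\
\hat V_i&=V_i(0)+Kb_i^0 .
\end{align}
Its masked voltage and masked current are
\begin{equation}\label{eq:outputs}
\phi_i=\hat V_i+Km_i,\qquad \psi_i=I_i(0)+Kc_i^0 .
\end{equation}
An attack changes the increments, but it cannot change the identity $c^k=Yb^k$. Under every attack, therefore,
\begin{equation}\label{eq:ident}
m=\sum_{k=1}^M\omega(a^k,b^k),\quad \one\tr\phi=\one\tr\hat V,\quad \psi=Y\hat V+\ell .
\end{equation}

\subsubsection{Set point}
During $[M+1,M+2]$ the pairs $(\phi_i,\psi_i)$ are relayed from neighbor to neighbor. Missing values are replaced by zero. Using Lemma~\ref{lem:eq}, each converter solves
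\begin{equation}\label{eq:theta}
Y\theta+\psi=\hat\sigma w,\qquad\one\tr(\theta+\phi)=N\Vref
\end{equation}
for $(\theta,\hat\sigma)$. For $t\ge M+2$ it uses
\begin{equation}\label{eq:ramp}
r_i(t)=(1-\gamma(t))V_i(0)+\gamma(t)(\hat V_i+\theta_i),
\end{equation}
where $\gamma$ rises smoothly from $0$ to $1$ on $[M+2,M+3]$ and then stays at $1$.

\subsection{Main Results}

Primes refer to a second configuration. We write $v_0=V'(0)-V(0)$ and $v_*=V^{*\prime}-V^*$.

\begin{theorem}[Exact privacy limit]\label{thm:main}
Consider \eqref{eq:plant} and \eqref{eq:net} with exact measurements.

(a) Let $S\neq\emptyset$. Take any protocol for which $\limsup_{t\to\infty}\|V(t)-V^*\|_\infty\le\mu$ in every attack-free run. Two such runs with the same view satisfy
\[
\|\Lambda'-\Lambda\|_\infty\le\mu\max\{4N,\ 2\|Y\|_\infty\max\nolimits_iR_i\}.
\]
In particular, under exact regulation the view determines $\Lambda$.

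(b) If all converters follow \eqref{eq:funnel} and \eqref{eq:probe}--\eqref{eq:ramp}, then under every attack
\[
|V_i(t)-V_i^*|<\varepsilon e^{-t}\qquad(t\ge M+3).
\]
Moreover, $V_i$ always stays within $\alpha+\varepsilon$ of the interval between $V_i(0)$ and $V_i^*$.

(c) Under this protocol, take any adversary with $|T|\le M$ and curious or malicious insiders. If $\Lambda'=\Lambda$, the distance between its two views is at most
\begin{equation}\label{eq:tv}
\frac{\|v_*-v_0\|_1+\Gamma\|v_*\|_1}{2\alpha K}.
\end{equation}
\end{theorem}

\begin{proof}
(a) The two runs have the same messages, readings and $\ell_S$. Hence the first three entries of $\Lambda$ agree, and $v(t)=V'(t)-V(t)$ lies in $\cW$ for all $t$. Also
\begin{equation}\label{eq:close}
\limsup_{t\to\infty}\|v(t)-v_*\|_\infty\le2\mu .
\end{equation}
This gives $|(v_*)_i|\le2\mu$ for $i\in T$. For $i\in S$ it gives $|\sigma'-\sigma|=R_i|(Yv_*)_i|\le2\mu R_i\|Y\|_\infty$.

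Let $A$ be a cell. Give the converters in $A$ their data, coins and trajectories from the primed run, and give the others theirs from the unprimed run. Keep the common messages. The resulting voltages and loads are $V''=V+P_Av$ and $\ell''=\ell+P_A(\ell'-\ell)$. Since $A$ is exposed,
\[
YV''+\ell''=I+P_A(Yv+\ell'-\ell)=I+P_A(I'-I).
\]
So the spliced currents satisfy \eqref{eq:net}. Every converter has exactly the signals and messages that it had in one of the two runs. Its rule and \eqref{eq:plant} therefore hold, and the splice is an attack-free run.

Both $\one\tr V$ and $\one\tr V''$ are thus asymptotically within $N\mu$ of $N\Vref$. Their difference is $\one_A\tr v(t)$. Together with \eqref{eq:close}, this yields $|\one_A\tr v_*|\le4N\mu$.

(b) By \eqref{eq:ident} and \eqref{eq:theta}, the pair $(\hat V+\theta,\hat\sigma)$ solves \eqref{eq:target}. Hence $\hat V+\theta=V^*$. Both claims follow from Lemma~\ref{lem:funnel}, because the probes have disjoint supports.

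(c) Equality of the first three entries of $\Lambda$ gives $v_0\in\cW$. Equality of $\sigma$ gives $\ell'-\ell=-Yv_*$, so $(Yv_*)_S=0$. The remaining entries then give $v_*\in\cW\cap\cZ$. Put $v^0=v_*-v_0$, and take $v^1,\dots,v^M$ from Lemma~\ref{lem:patterns} with $d=-v_*$. Translate the coins by
\begin{equation}\label{eq:shift}
n^{k\prime}=n^k+v^k/K,\qquad k=0,\dots,M .
\end{equation}
This translation is deterministic and vanishes on $S$.

Fix the adversary's coins, and consider the run of the first configuration with coins $n$. Keep its attack and its messages, and replace its voltages by $V'=V+v(t)$, where
\[
v(t)=\begin{cases}v_0+K^{-1}\sum_{k=0}^Mv^k\beta(t-k),&t\le M+2,\\[2pt](1-\gamma(t))v_0+\gamma(t)v_*,&t\ge M+2 .\end{cases}
\]
Put $I'=YV'+\ell'$. We check that this is the run of the second configuration with coins $n'$.

Since $v(t)\in\cW$ and $\ell_S'=\ell_S$, the view is unchanged. The attack and the insiders' actions thus agree with the adversary's strategy. The increments become $b^k+v^k/K$, so
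\[
\hat V'=\hat V+v_*,\qquad Km'=Km-v_* .
\]
Consequently $\phi'=\phi$ and $\psi'=Y\hat V'+\ell'=\psi$. Each honest converter therefore sends the same messages and computes the same $\theta_i$. By \eqref{eq:probe} and \eqref{eq:ramp}, its reference is $r_i+v_i(t)$. Its tracking error is unchanged, so \eqref{eq:plant} and \eqref{eq:funnel} hold with the same $\delta_i$.

By uniqueness of the run, the two configurations give the same view for coins related by \eqref{eq:shift}. The distance between the views is at most the distance between the uniform law of the coins and its translate. This is at most $\sum_{k=0}^M\|v^k\|_1/(2\alpha K)$, which gives \eqref{eq:tv}.
\end{proof}

\begin{remark}
For $S\ne\emptyset$ the theorem is a dichotomy. If $\Lambda'\neq\Lambda$, every exact protocol lets the adversary distinguish the configurations with certainty. If $\Lambda'=\Lambda$, one protocol makes them as hard to distinguish as desired. Raising $K$ affects neither the voltage excursion nor the convergence time. By part (a), settling for UUB regulation only blurs $\Lambda$ in proportion to the ultimate bound.
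\end{remark}

\begin{remark}
The disclosure of cell sums has a mean-square version for sampled protocols that may fail. Let the data be independent across buses, with no attack. Suppose that currents are measured and messages sent at finitely many fixed instants before $t$, and that each voltage is a square-integrable function of its converter's past information.

For a cell $A$, let $\Pi$ list the messages and the values of $Y_{A^c,A}V_A$ and $Y_{A,A^c}V_{A^c}$ at these instants. The view determines $\Pi$. Each item of $\Pi$ is a function of earlier items and of the data and coins of one side. By induction, the two sides are conditionally independent given $\Pi$. Their conditional variances add, so
\[
\mathbb E\operatorname{Var}\big(\one_A\tr V(t)\mid\text{view}\big)\le\mathbb E\big(\one\tr V(t)-N\Vref\big)^2 .
\]
\end{remark}

The masks also solve the averaging problem that motivates the design in \cite{zhang}. Let converter $i$ hold a private number $x_i$, for example its initial state.

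\begin{corollary}[Average consensus]\label{cor:avg}
Let the converters keep the reference \eqref{eq:probe} for all $t$ and publish only $x_i+Km_i$. The published values have the same average as $x$ under every attack. Let $|T|\le M$. If two instances agree in $\ell_S$, in the initial readings and in the cell sums of $x$, their views are within distance $\Gamma\|x'-x\|_1/(2\alpha K)$.

Conversely, if a protocol always gives every converter the exact average, the attack-free view determines $\one_A\tr x$ for every cell $A\neq\cN$.
\end{corollary}
\begin{proof}
The average is preserved because $\one\tr m=0$. For privacy, repeat the proof of (c) with $v^0=0$, $d=x-x'$ and no ramp. For the converse, splice two runs with the same view along $A$ as in (a). A converter outside $A$ has the same output in the splice as in the unprimed run. Hence $\one_A\tr(x'-x)=0$.
\end{proof}

If $H$ is a single cell, the cell sums in \eqref{eq:leak} follow from $V_S^*$ and $\Vref$. The insiders then learn only their own loads and the initial and final readings. We next determine when this happens.

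Let $\rho(X)=\operatorname{rank}Y_{X,X^c}$, a real analogue of the cut-rank of \cite{oum}. Call the conductances \emph{generic} if, for all disjoint $X,X'$, the rank of $Y_{X,X'}$ equals the size of a largest matching of lines between $X$ and $X'$. The nonzero entries of such a block belong to distinct lines, so almost all conductances are generic.

\begin{theorem}[Number of insiders]\label{thm:cells}
Let $T=S$, and let $A,B$ partition $H$ into nonempty sets.

(a) $A$ is exposed if and only if $\rho(A)+\rho(B)=\rho(S)$. In particular, $H$ is a single cell whenever $|S|\le1$.

(b) Let the electrical graph be $\kappa$-vertex-connected with generic conductances. If $A$ is exposed, then
\begin{equation}\label{eq:double}
|S|\ge\min\{\kappa,|A|\}+\min\{\kappa,|B|\}.
\end{equation}
In particular, $H$ is a single cell if $|S|\le\kappa$ and $|S|<N/2$. For all values of $\kappa$, $|A|$ and $|B|\ge\kappa$, some network attains equality in \eqref{eq:double}.
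\end{theorem}
\begin{proof}
(a) Let $\cW_X$ be the space of $v$ such that both $v$ and $Yv$ are supported in $X$. Its dimension is $|X|-\rho(X)$, and
\[
\cW=\cW_H\supseteq\cW_A\oplus\cW_B .
\]
The set $A$ is exposed exactly when $P_Av\in\cW_A$ and $P_Bv\in\cW_B$ for all $v\in\cW$, that is, when this inclusion is an equality. Symmetry gives $\rho(H)=\rho(S)$. Counting dimensions gives $\rho(S)\le\rho(A)+\rho(B)$, with equality exactly when $A$ is exposed. By connectivity $\rho(A),\rho(B)\ge1$, so equality requires $|S|\ge2$.

(b) By K\H{o}nig's theorem, some $\rho(X)$ buses cover all lines between $X$ and $X^c$. If they contain neither side entirely, they form a vertex cut. Hence
\[
\rho(X)\ge\min\{\kappa,|X|,|X^c|\}.
\]
If $A$ is exposed, (a) gives $\rho(A)<|S|<|A^c|$, and so $\rho(A)\ge\min\{\kappa,|A|\}$. The same holds for $B$, which proves \eqref{eq:double}. Its right side is at least $\min\{\kappa+1,|H|\}$, which proves the second claim.

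For equality, order the buses and join those at most $\kappa$ positions apart. This graph is $\kappa$-connected. Put $a=\min\{\kappa,|A|\}$, and place $A$ first, then $a+\kappa$ insiders, then $B$. The first $a$ insiders can be matched into $A$ and the other $\kappa$ into $B$. Thus $\rho(S)=a+\kappa$, while $\rho(A)\le a$ and $\rho(B)\le\kappa$. So $A$ is exposed.
\end{proof}

\begin{remark}
If $T$ contains all neighbors of $S$, then $\cW$ is spanned by the $\mathbf e_j$ with $j\notin T$. The equations for $\mathcal C$ become $Y_{ij}(\lambda_i-\lambda_j)=0$ for $j\notin T$. The cells are then the components that remain after deleting the lines tapped at both ends.
\end{remark}

We now replace $\ell_i$ by a smooth function $\ell_i(V_i;\pi_i)$. The private parameter $\pi_i$ lies in a public compact box and is known to converter $i$. The target may be any public continuous map $V^*(\pi)$. By Lemma~\ref{lem:eq}, this includes \eqref{eq:target} with private load resistances, the kind of load used in the experiments of \cite{zhang}.

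We use the following theorem of Ben-Or, Goldwasser and Wigderson \cite{bgw,asharov}. Given private pairwise channels, $N$ parties can evaluate any finite randomized function with one private output per party, using a fixed message schedule. For any coalition of fewer than $N/2$ curious parties, its view can be simulated from its own inputs and outputs, with exactly the correct joint law with all outputs.

\begin{theorem}[Voltage-dependent loads]\label{thm:loads}
In this setting, with exact measurements, for every $\eta>0$ there is a protocol with $V(t)\to V^*(\pi)$ under every attack and with the following property. Let the insiders be curious, let $|S|<N/2$, and let $H$ be a single cell. If two configurations agree in $\pi_S$ and in the initial and limiting readings, their views are within distance $\eta$.
\end{theorem}
\begin{proof}
\emph{Private channels.} Take $M=N$. Each converter subtracts its own load from $I_i$ and so measures $(YV)_i$. The masks \eqref{eq:mask} can then be generated around any constant reference, with increments taken from the start of the probing.

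To send a bit $x_i$ from $i$ to $j$, generate fresh masks and set all other inputs to zero. Every converter $k\neq j$ publishes $x_k+Km_k$, and $j$ recovers the bit by adding $Km_j$ to their sum. If $i,j\in H$, then $\mathbf e_i-\mathbf e_j\in\cZ$. Given any past, the translation in Corollary~\ref{cor:avg} couples this transmission to one with bit zero, except with probability $\Gamma/(\alpha K)$. The coupled transmissions have the same view and the same final physical state. Over successive transmissions, let $\alpha\to0$ and let $K$ grow so fast that these probabilities sum to at most $\eta/4$.

\emph{Set points.} For $p=1,2,\dots$, choose a power of two $L_p\ge2^{p+3}N/\eta$ and put $h_p=2^{-p}/L_p$. In stage $p$, the converters round $\pi$ to a point $\tilde\pi$ of a finite product grid. By uniform continuity, the grid can be chosen so that $\|V^*(\tilde\pi)-V^*(\pi)\|_\infty\le h_p$. The cited protocol, run over the channels above, gives converter $i$ the integer
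\[
\lfloor V_i^*(\tilde\pi)/h_p\rfloor+\zeta_i ,
\]
where the $\zeta_i$ are independent and uniform on $\{0,\dots,L_p-1\}$. The converter adds a private uniform number in $[0,1)$ and multiplies by $h_p$, obtaining $U_i^p$. All references then move to $U^p$ along a common ramp.

The vector $U^p$ is uniform on a cube of side $2^{-p}$, whose lowest corner is within $2h_p$ of $V^*(\pi)$ in each coordinate. Lemma~\ref{lem:funnel} gives $V(t)\to V^*(\pi)$.

\emph{Privacy.} Consider the experiment in which bits between honest converters are handed over directly, while their physical transmissions carry zero. Its view is within distance $\eta/4$ of the real one. An insider's integer output and added number are functions of $U_i^p$, and the masks depend only on increments. By the cited theorem, the view in this experiment is therefore generated by a fixed randomized rule from $\pi_S$ and the classes of $V(0),U^1,U^2,\dots$ modulo $\cW$.

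Move the lowest corner of every cube to $V^*(\pi)$. This costs a distance of at most $\sum_p2N/L_p\le\eta/4$. The hypothesis gives $v_0,v_*\in\cW$, so the two configurations now produce the same law. The triangle inequality gives the bound $\eta$.
\end{proof}

\section{Analytical Validation}
\label{sec:validation}

This section works through three feeders and then removes two idealizations from the summation protocol. No hardware experiment is reported.

\subsection{Radial Feeder Cases}

Consider a path with unit conductances, no shunts and $T=S$.

For $N=3$ and $S=\{2\}$, the pattern $a^1=\mathbf e_2$ gives $m=(b_1^1,\,-b_1^1-b_3^1,\,b_3^1)$. The insider's terminal reveals $b_1^1+b_3^1$ but not the two terms separately. The two ends are protected although their only neighbor is the insider and every message is public.

For $N=5$ and $S=\{2,4\}$, the space $\cW$ is spanned by $(1,0,-1,0,1)$. The honest set is a single cell, although no two honest converters are adjacent.

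For $N=6$ and $S=\{3,4\}$, the set $\{1,2\}$ is exposed. Take $v=\mathbf e_1-\mathbf e_6$, $V'(0)=V(0)$ and
\[
\ell'=\ell-Yv=\ell-(1,-1,0,0,1,-1).
\]
These configurations have the same initial and final readings and the same total load on each side. Yet $V_1^*+V_2^*$ differs by one. By Theorem~\ref{thm:main}(a), every exact protocol lets the adversary tell them apart. The cell sums in \eqref{eq:leak} can thus carry information that the initial and final readings do not.

\subsection{Robustness to Sampling Noise and Line Inductance}

A large gain $K$ amplifies measurement errors, and line transients give insiders additional observations. Both effects can be handled when the inputs are digital.

Let the line currents start in equilibrium and obey
\begin{equation}\label{eq:rl}
\tau_{ij}\dot f_{ij}=-f_{ij}+g_{ij}(V_i-V_j),\qquad\tau_{ij}=\tau_{ji}>0 .
\end{equation}
The current $I_i$ is the sum of $\sum_jf_{ij}$, the shunt current and the constant $\ell_i$. Each recorded sample carries an additive error of size at most $\nu$, independent of everything else. The stored numbers $(Ya^k)_i$ may have fixed errors of size at most $\nu$. The inner loop \eqref{eq:funnel} is still assumed exact.

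\begin{theorem}[Nonideal hardware]\label{thm:noise}
Let the conductances be generic, $\alpha>0$, $q\ge2$ and $x_i\in\mathbb Z_q$. There are $\nu_0>0$ and, for every $J\ge1$, a protocol of $J$ rounds of fixed duration such that the following holds for $\nu\le\nu_0$.

Under every attack, $|V_i(t)-V_i(0)|\le2\alpha$, and every converter obtains $\sum_ix_i\bmod q$ exactly. Let the insiders be curious and $|T|\le M$. If two instances agree in $\ell_S$, in the initial readings and in the cell sums of $x$ modulo $q$, their views are within distance $q^N2^{-J}$.
\end{theorem}

\begin{proof}
\emph{Step 1: invisible waveforms.} Form $Y(s)$ from $Y$ by replacing each $g_{ij}$ with $g_{ij}/(1+\tau_{ij}s)$, and put $F(s)=Y(s)_{S,T^c}$. The rank of $F$ over $\mathbb R(s)$ is at most the size of a largest matching between $S$ and $T^c$. By genericity it equals the rank of $F(0)$.

Fix a nonsingular submatrix of $F(0)$ of maximal order. Given $v\in\cW$, keep its entries outside the chosen columns, and solve the chosen rows of $F(s)$ for the others by Cramer's rule. The result is a rational vector that equals $v$ at $s=0$. By the equality of ranks, all rows of $F(s)$ annihilate it. Multiplying by a suitable scalar polynomial with value $1$ at $0$ gives a polynomial vector $p_v$, linear in $v$ and divisible by every $1+\tau_{ij}s$, with
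\[
p_v(0)=v,\qquad(p_v)_T=0,\qquad(Y(s)p_v(s))_S=0 .
\]
Let $D$ bound the degrees over all types.

Let $\beta_\Delta$ be a smooth pulse with fixed rising and falling edges and a plateau of height $1$ and length $\Delta$. Add $p_v(d/dt)\beta_\Delta$ to the voltages. By \eqref{eq:rl}, the change in $f_{ij}$ is obtained by applying the polynomial
\[
g_{ij}\,\frac{p_{v,i}(s)-p_{v,j}(s)}{1+\tau_{ij}s},\qquad s=d/dt,
\]
to $\beta_\Delta$. Hence the readings are unchanged at all times, and the line currents are unchanged after the pulse.

\emph{Step 2: one round.} A round has inputs $y\in\mathbb Z_q^N$. It begins with an idle interval of length $\Delta$, at whose end the baseline samples are taken. Then come $M$ pulses. During pulse $k$, the reference is
\[
r_i=V_i(0)+\sum_{d=0}^Dn_{i,d}^k\,\beta_\Delta^{(d)},
\]
and samples are taken at the end of the plateau. The coefficients are fresh, independent and uniform on a symmetric interval. This interval does not depend on $\Delta$ and is short enough that $|r_i-V_i(0)|\le\alpha$. Take $\varepsilon\le\alpha$, which gives the voltage bound.

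Let $\tilde m$ be \eqref{eq:mask} computed from the recorded data, and put $m^\circ=\sum_k\omega(a^k,n_{\cdot,0}^k)$. Equation \eqref{eq:rl} gives $|f_{ij}(t)-f_{ij}(0)|\le4\alpha g_{ij}$. The reference is constant for time $\Delta$ before each sample. Hence
\[
\|\tilde m-m^\circ\|_\infty\le E:=C\big(\nu+\varepsilon+e^{-\Delta/\max\tau_{ij}}\big),
\]
with $C$ independent of $\nu\le1$, $\varepsilon$, $\Delta$, the round and the attack.

At the end of the round, converter $i$ publishes
\[
y_i+K\tilde m_i+\xi_i\pmod q ,
\]
where $\xi_i$ is private and uniform on $[-\frac1{4N},\frac1{4N}]$. Since $\one\tr m^\circ=0$, the published values sum to $\sum_iy_i$ modulo $q$, with an error of at most $\frac14+NKE$.

\emph{Step 3: leakage of one round.} Changing $(V(0),\ell)$ while keeping $\ell_S$ and the initial readings only shifts the physical signals by constants. It changes neither the increments nor the view. We may thus assume that the two instances differ only in $x$.

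Append the physical state at the end of each round to the view. Given this extended history, the extended view of the next round has a law $Q_y$ that depends on the inputs only through $y$. Let $i\neq j$ lie in one cell, put $d=\mathbf e_i-\mathbf e_j$, and let $0\le l<q$.

To compare $y$ with $y+ld$, take $v^k$ from Lemma~\ref{lem:patterns} for the vector $-ld$. Translate the coefficients of pulse $k$ by those of $p_{v^k}/K$. This costs a distance of at most $C'q/K$, where $C'$ is independent of $\Delta,\varepsilon,\nu$. By Step 1, the readings and the final state are preserved. The vector $y+Km^\circ$ is preserved too, so each $y_k+K\tilde m_k$ changes by at most $2KE$, and not at all at an insider. Translating the honest $\xi_k$ absorbs these changes at a cost of at most $4N^2KE$.

Choose $K\ge8C'q$. Then choose $\Delta,\varepsilon,\nu_0$ so that $E\le1/(32N^2K)$. The error in Step 2 is now below $1/2$, so rounding gives the exact sum. For every history, $Q_y$ and $Q_{y+ld}$ are within distance $1/4$.

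\emph{Step 4: amplification.} Each converter splits $x_i$ into shares $y_i^1,\dots,y_i^J$, uniform subject to having sum $x_i$ modulo $q$. It uses one share per round. The sum of the $J$ results is $\sum_ix_i$.

Condition on the insiders' shares, whose law is the same in both instances. Let $\chi$ range over the characters of $\mathbb Z_q^H$. By Fourier inversion, the law of the extended view is
\[
\sum_\chi\overline{\chi(x_H)}\,\mathcal Q_\chi .
\]
Here $\mathcal Q_\chi$ is the composition over the $J$ rounds of the complex kernels $\mathbb E_y[\chi(y)Q_y]$, with $y$ uniform on $\mathbb Z_q^H$.

If $\chi(\mathbf e_i-\mathbf e_j)=1$ whenever $i,j$ lie in one cell, then $\chi(x_H)$ depends only on the cell sums. These terms agree in the two instances. Otherwise some such $d=\mathbf e_i-\mathbf e_j$ has $\sum_{l=0}^{q-1}\chi(ld)=0$, and therefore
\[
\mathbb E_y[\chi(y)Q_y]=\frac1q\sum_{l=0}^{q-1}\mathbb E_y\big[\chi(y+ld)(Q_{y+ld}-Q_y)\big].
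\]
By Step 3, this kernel has variation norm at most $1/2$ for every history. So $\mathcal Q_\chi$ has norm at most $2^{-J}$. There are at most $q^N$ characters, and each coefficient changes by at most $2$. The distance is half the variation norm of the difference, which is the stated bound.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For quasi-static DC MGs with constant current loads, exact measurements and public authentic links, this paper has determined what an adversary with an insider must learn from keyless secondary control. It learns its own loads, its initial and final readings, and one voltage sum per cell. A protocol based on reciprocity meets this limit for all adversaries at once, up to an arbitrarily small statistical distance. FDI attacks of arbitrary growth add nothing to the leakage and do not prevent exact regulation.

The results assume unsaturated inputs and an exact local tracking loop, and regulation is not claimed when insiders abandon the protocol. Theorem~\ref{thm:noise} concerns summation only, and its noise tolerance depends on the network. The exact limit for loads that vary during probing, and for voltage-dependent loads with several honest cells, is not determined here.

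\end{document}
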